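# DDIM encoding versus SDEdit: sharp edit-distance bounds without Lipschitz constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model edits an image by mapping it to a noisy latent and decoding that latent under a text query. The latent can be obtained by adding noise, as in SDEdit, or by DDIM encoding, as in DiffEdit. The analysis of DiffEdit gives an upper bound on the edit distance of each method. It does not compare the distances themselves, and its bound for DDIM encoding is exponential in a Lipschitz constant.

We prove a direct comparison for the ideal encoder. For every data distribution with finite second moment, every encoding ratio and every decoder, the mean squared edit distance of DDIM encoding is at most twice that of SDEdit. The constant 2 is optimal. It improves to 1 for two classes of decoders, but a planar example shows that SDEdit can give smaller edits even when both models are ideal. For ideal decoders we also remove the exponential factor from the DiffEdit bound, at the cost of an additive covering-number term of optimal order.

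## 1 Introduction

Semantic image editing asks for an image that matches a text query and stays close to a given input. Diffusion-based editors send the input $x_0\in\mathbb R^d$ to a latent at some noise level $\tau$, and decode this latent conditionally on the query to obtain an output $y_0$. SDEdit (Meng et al., 2022) forms the latent by adding Gaussian noise. DiffEdit (Couairon et al., 2022) forms it by running the DDIM equation (Song et al., 2021) towards higher noise.

Proposition 1 of Couairon et al. supports the second choice. Let $C$ bound the noise estimator, and let $K_1$ be its Lipschitz constant. Let $K_2$ be the expected maximum, over noise levels, of the gap between the conditional and unconditional estimates. Their argument gives

$$
\text{SDEdit: }\ \mathbb E\|x_0-y_0\|\le (C+\sqrt d)\,\tau,
\qquad
\text{DDIM: }\ \mathbb E\|x_0-y_0\|\le K_2\,\tau\big(\tau+\sqrt{1+\tau^2}\big)^{K_1}. \tag{1}
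$$

(The printed statement counts the norm of the noise as 1 rather than $\sqrt d$. It also divides the second bound by $\sqrt{1+\tau^2}$. That division is not valid: two constant estimators have $K_1=0$ and edit distance exactly $K_2\tau$.)

These bounds leave two questions open. First, as their authors point out, comparing two upper bounds does not show which method makes smaller edits. Second, the DDIM bound is exponential in $K_1$, and it says nothing for data on a finite set or a manifold, where the ideal estimator is not uniformly Lipschitz.

We answer both questions.

- DDIM encoding loses at most a factor 2 against SDEdit in mean square, whatever the decoder (Proposition 1). No regularity is assumed, and no invertible encoder has a better worst-case constant.
- It loses nothing if the decoder is the gradient of a convex function, or if $K_1\operatorname{arsinh}\tau\le\pi/4$, however large $K_2$ is (Proposition 2). Some condition is needed, even for ideal models (Proposition 4).
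- For ideal decoders, the factor $(\tau+\sqrt{1+\tau^2})^{K_1}$ in (1) can be replaced by 1, with an additive term that depends only on covering numbers of the data (Proposition 3).

The price is an assumption that (1) does not make: the encoder uses the ideal noise estimator for the law of the images being edited. Like (1), our results concern editing without a mask.

## 2 Related work

**Bounds on edit distance.** The first bound in (1) adapts a result of Meng et al. (2022). Later analyses of inversion-based editing also propagate errors through Lipschitz constants (Hu et al., 2026). At full encoding, the editor is the diffusion bridge of Su et al. (2022), and its edit distance is the distance between two Kim–Milman maps (Kim and Milman, 2012). Chewi, Pooladian and Zhang (2025) bound this distance by relative Fisher information. Chewi, Eichinger and Pooladian (2026) bound it by relative entropy, and by the Wasserstein distance up to a logarithm. These results assume a pointwise Hessian bound for one of the two laws, have constants exponential in that bound, and do not address SDEdit.

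**Encoding and optimal transport.** The DDIM encoder is an optimal transport map for Gaussian data (Khrulkov et al., 2022), but not in general (Tanana, 2021; Lavenant and Santambrogio, 2022). The closest direct comparison that we know is due to Liu, Gong and Liu (2022), who show that rectifying a coupling does not increase convex transport costs. Their Jensen argument shows that DDIM encoding moves an image less than noising does. This is the case of the identity decoder in Proposition 2, and we use it in the proof.

**Denoising with the correct output law.** Posterior sampling has exactly twice the minimum mean squared error (Blau and Michaeli, 2018). Transporting the posterior mean to the data law does at least as well, whether by optimal transport (Freirich et al., 2021) or by a separately trained flow (Ohayon et al., 2025). The main step of Proposition 1 shows that the ordinary DDIM flow has the same guarantee. We are not aware of an earlier proof of this.

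**Tools.** Bounding the Jacobian of the flow through the Hessian of the log-density is standard (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023). Our Lemma 2 is an identity of Stein-kernel type; see Fathi (2019) for Stein kernels built from other transport maps. Proposition 3 uses the generator form of Stein's method (Barbour, 1990; Götze, 1991), and measures intrinsic dimension by covering numbers, as do Li and Yan (2024).

## 3 Editing framework

We recall the ideal encoder, define the two edit distances, and then state our results.

### 3.1 Background: ideal estimators and DDIM encoding

We use the rescaled variable $u=x/\sqrt\alpha$ and the noise level $\sigma=\sqrt{1/\alpha-1}$, where $\alpha$ is the signal coefficient of the noise schedule. An encoding ratio $r$ corresponds to $\tau=\sqrt{1/\alpha_r-1}\in(0,\infty)$. Vector norms are Euclidean.

Let $p$ be a law on $\mathbb R^d$ with finite second moment. Let $X\sim p$ and $Z\sim\mathcal N(0,I)$ be independent, and let $p_\sigma$ be the density of $X+\sigma Z$. The *ideal noise estimator*, which minimizes the denoising loss, and the associated denoiser are

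$$
\epsilon_\sigma(u)=\mathbb E[Z\mid X+\sigma Z=u]=-\sigma\nabla\log p_\sigma(u),
\qquad m_\sigma(u)=u-\sigma\epsilon_\sigma(u).
$$

We write $V_\sigma=\mathbb E\|X-m_\sigma(X+\sigma Z)\|^2$ for the minimum mean squared error.

The DDIM equation is $du_\sigma/d\sigma=\epsilon_\sigma(u_\sigma)$. Start it from $u_\tau=u\sim p_\tau$ and solve it towards $\sigma=0$. By Lemma 1 in the appendix, the solution converges to a limit $R(u)$ with law $p$.

*DDIM encoding* pairs the image $x_0=R(u)$ with the latent $u$. If the estimator is uniformly Lipschitz, then $R$ is invertible and $u=R^{-1}(x_0)$ is the encoder of DiffEdit. In general, the latent is drawn among those that reconstruct $x_0$.

### 3.2 Editing with the two encoders

Fix a query $Q$, and let $p$ be the law of the images submitted with it. This describes an unconditional encoder when the query is independent of the image. It also describes an encoder conditioned on a reference text, when the query and the image are independent given that text. In both cases our bounds can be averaged over the texts.

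A *decoder* is any measurable map $D:\mathbb R^d\to\mathbb R^d$ in $L^2(p_\tau)$. It may use a learned network, classifier-free guidance and any discretization. Stochastic decoders are covered by conditioning on their seed. The mean squared edit distances of DDIM encoding and of SDEdit are

$$
\mathcal E(D)=\mathbb E_{u\sim p_\tau}\|R(u)-D(u)\|^2,
\qquad
\mathcal S(D)=\mathbb E\|X-D(X+\tau Z)\|^2 .
$$

Both latents have law $p_\tau$, so the two methods have the same output distribution. They differ only in how outputs are paired with inputs.

### 3.3 Theoretical analysis

**Proposition 1.** *For every $p$ with finite second moment, every $\tau>0$ and every decoder $D$,*

$$
\mathcal E(D)\ \le\ \Big(\sqrt{V_\tau}+\sqrt{\mathcal S(D)-V_\tau}\Big)^2\ \le\ 2\,\mathcal S(D). \tag{2}
$$

*For each $d$ and $\tau$, the constant 2 is the best possible.*

The inequality is proved in Appendix A.2, and its optimality in Section 4.1. The second bound in (1) grows faster in $\tau$ than the first, which leaves open whether DDIM encoding becomes far worse at large encoding ratios. Proposition 1 excludes this. There is no converse inequality: if $p$ is not a point mass, then $\mathcal E(R)=0$ while $\mathcal S(R)\ge V_\tau>0$.

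The next result gives conditions under which DDIM encoding is the better method.

**Proposition 2.** *Let $p$ have finite second moment and let $\tau>0$.*

*(a) If $D$ is almost everywhere the gradient of a convex function on $\mathbb R^d$, then $\mathcal E(D)\le\mathcal S(D)$.*

*(b) Let $D$ be the flow, from $\sigma=\tau$ to $\sigma=0$, of*
$$dv/d\sigma=\epsilon_\theta\big(v/\sqrt{1+\sigma^2},Q,\sigma\big),$$
*where $\epsilon_\theta$ is any continuous estimator that is $K_1$-Lipschitz in its first argument. If $\lambda:=K_1\operatorname{arsinh}\tau\le\pi/4$, then*

$$
\mathcal E(D)\ \le\ \mathcal S(D)-\big(1-\sqrt2\sin\lambda\big)\,\tau\int_0^\tau\frac{V_\sigma}{\sigma^2}\,d\sigma . \tag{3}
$$

The proof is in Appendix A.3. Note that $e^\lambda$ is the exponential factor in (1), and that $K_2$ plays no role. The gain in (3) is strictly positive if $\lambda<\pi/4$ and $p$ is not a point mass. The threshold $\pi/4$ cannot be raised above $\pi/2$ (Section 4.1).

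Now let $q$ be the law of the images that match the query. We mark the objects built from $q$ with a superscript, and call $R^q$ the *ideal decoder*. If $q$ is a product of one-dimensional laws in some orthonormal basis, then $R^q$ acts by a nondecreasing map on each coordinate. If $q$ is rotation invariant, then $R^q$ acts by a nondecreasing map on the radius. Part (a) therefore covers these query laws, including all Gaussians, for arbitrary inputs and every encoding ratio.

Our third result bounds the edit distance itself. It involves the gap between the estimators at the single level $\tau$:

$$
\kappa=\mathbb E_{u\sim p_\tau}\|\epsilon^q_\tau(u)-\epsilon_\tau(u)\| .
$$

This quantity is always finite, and $\kappa\le K_2$.

**Proposition 3.** *Let $p$ and $q$ have finite second moments. Let $y_0$ be obtained from $x_0\sim p$ by either encoder, followed by the ideal decoder $R^q$. Then every convex 1-Lipschitz function $F:\mathbb R^d\to\mathbb R$ satisfies*

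$$
\mathbb E\,F(y_0-x_0)\le\kappa\tau+\mathbb E\,F(2\tau Z). \tag{4}
$$

*In particular, $\mathbb E\|x_0-y_0\|\le(\kappa+2\sqrt d)\,\tau$. If the supports of $p$ and $q$ are each covered by $n$ balls of radius $\eta\ge0$, then*

$$
\mathbb E\|x_0-y_0\|\ \le\ \kappa\tau+4\tau\sqrt{\log n}+4\eta . \tag{5}
$$

The proof is in Appendix A.4. Bound (5) involves none of $C$, $K_1$ and $d$. For supports with covering numbers at most $(B/\eta)^k$, and $\tau\le B$, the choice $\eta=\tau$ gives

$$\mathbb E\|x_0-y_0\|\le\tau\big(\kappa+4+4\sqrt{k\log(B/\tau)}\big).$$

The second bound in (1) remains the smaller one when $K_2e^\lambda$ is small. Bound (5) takes over when $e^\lambda$ is large, or when $K_1$ or $K_2$ is infinite.

## 4 Examples

The following examples show how far the three propositions can be improved.

### 4.1 Gaussian data

Let $p=\mathcal N(0,s^2I)$ and $\rho=s/\sqrt{s^2+\tau^2}$. Then $m_\tau(u)=\rho^2u$ and $R(u)=\rho u$.

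**The constant 2.** Let $R'$ be any map that sends $p_\tau$ to $p$, for instance $R$, and take $D=-R'$. Pairing the image $R'(u)$ with the latent $u$ gives mean squared edit distance $4ds^2$. Since $\mathbb E\|m_\tau(u)\|^2=\rho^2ds^2$, the Cauchy–Schwarz inequality gives

$$\mathcal S(D)=2ds^2+2\,\mathbb E\langle m_\tau(u),R'(u)\rangle\le2ds^2(1+\rho).$$

The ratio is at least $2/(1+\rho)$, which tends to 2 as $s\to0$. So the constant in (2) is optimal, and no invertible encoder with latent law $p_\tau$ has a smaller one.

**The threshold on $\lambda$.** Let $d=2$ and $\lambda>\pi/2$. A skew-symmetric linear estimator of norm at most $K_1$ can make $D$ a rotation by an angle $\beta\in(\pi/2,\pi]$. Then

$$\mathcal S(D)-\mathcal E(D)=2(\rho-\rho^2)\,\mathbb E\|u\|^2\cos\beta<0 .$$

### 4.2 Finite data

**The term $\kappa\tau$.** For $p=\delta_a$ and $q=\delta_b$ we have $\kappa=\|a-b\|/\tau$. Hence (5) is an equality, with $n=1$ and $\eta=0$. If $a\ne b$, then $K_2=\infty$.

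**The term $\tau\sqrt{\log n}$.** We use a random code, as in the soft-covering argument of Wyner (1975). By scaling, take $\tau=1$. Put $a=1/10$ and $n=\lfloor e^{d/20}\rfloor$. Let $p$ and $q$ be the empirical laws of two independent samples of $n$ uniform points in $\{\pm a\}^d$.

By Hoeffding's inequality, with probability at least $1-n^2e^{-d/8}\to1$, every point of the first sample differs from every point of the second in at least $d/4$ coordinates. On this event every edit has length at least $a\sqrt d\ge0.4\sqrt{\log n}$.

On the other hand, since $\|m^q_1\|\le a\sqrt d$,

$$\kappa=\int p_1\|m_1-m_1^q\|\le\int\|p_1m_1-q_1m_1^q\|+a\sqrt d\int|p_1-q_1|.$$

Let $\varphi$ be the standard Gaussian density, and put $h(u)^2=\mathbb E\,\varphi(u-\xi)^2$ for $\xi$ uniform on $\{\pm a\}^d$. Both differences on the right are averages of $n$ independent centered terms. Their variances give

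$$\mathbb E\,\kappa\le2a\sqrt{2d/n}\int h\le2a\sqrt{2d/n}\Big(\int h^2/\varphi\Big)^{1/2}=2a\sqrt{2d/n}\;e^{d/200}\longrightarrow0 .$$

So $\kappa$ can be arbitrarily small while every edit has length at least $0.4\,\tau\sqrt{\log n}$.

### 4.3 A failure case with ideal models

The decoders of Section 4.1 were chosen adversarially. One might hope that $\mathcal E\le\mathcal S$ holds at least for every ideal decoder. It does not.

**Proposition 4.** *For every $\tau>0$ there are a nondegenerate Gaussian $p$ and a smooth log-concave $q$ on $\mathbb R^2$, both with uniformly Lipschitz ideal estimators, such that $\mathcal E(R^q)>\mathcal S(R^q)$.*

The proof is in Appendix A.5. The law $q$ is a slightly smoothed exponential density on a large triangle, whose ideal decoder is not a monotone map.

## 5 Conclusion

With an ideal encoder, DDIM encoding does not always make smaller edits than SDEdit, but it is never worse by more than a factor 2 in mean square. It is at least as good for convex-gradient decoders, and for Lipschitz decoders at small noise levels. With an ideal decoder, the gap between the estimators enters the edit distance with coefficient $\tau$, up to an additive covering term.

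We have not determined the best constant in (2) over ideal decoders, which lies in $(1,2]$, or the exact threshold in Proposition 2(b), which lies in $[\pi/4,\pi/2]$. We also do not know whether (2) has an analogue for unsquared distances.

# Supplementary material

## A Theoretical results

We first establish two lemmas on the ideal flow, and then prove the propositions in order. Inside expectations, $u$ has law $p_\tau$.

### A.1 A formula for the gain of DDIM encoding

Differentiating the posterior mean gives

$$
P_\sigma(u):=\nabla m_\sigma(u)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma Z=u)\succeq0,
\qquad \sigma\nabla\epsilon_\sigma=I-P_\sigma .
$$

At the point $X+\sigma Z$ we have $Z-\epsilon_\sigma=-(X-m_\sigma)/\sigma$. Therefore

$$
\mathbb E_{p_\sigma}\operatorname{tr}P_\sigma=V_\sigma/\sigma^2,
\qquad
\mathbb E_{p_\sigma}\|\epsilon_\sigma\|^2=d-V_\sigma/\sigma^2 . \tag{6}
$$

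**Lemma 1.** *For $0<\sigma\le\tau$, the flow $\Phi_{\sigma\to\tau}$ of the DDIM equation is a smooth diffeomorphism of $\mathbb R^d$ that maps $p_\sigma$ to $p_\tau$. Put*

$$u_\sigma=\Phi_{\sigma\to\tau}^{-1}(u),\qquad N_\sigma=\frac\sigma\tau\,\nabla\Phi_{\sigma\to\tau}(u_\sigma).$$

*Along every trajectory,*

$$
N_\tau=I,\qquad \sigma\frac{dN_\sigma}{d\sigma}=N_\sigma P_\sigma(u_\sigma),\qquad \|N_\sigma\|_{\rm op}\le1 . \tag{7}
$$

*If $u\sim p_\tau$, then as $\sigma\to0$ the point $u_\sigma$ converges, almost surely and in $L^2$, to*
$$R(u)=u-\int_0^\tau\epsilon_\sigma(u_\sigma)\,d\sigma,$$
*and $R(u)$ has law $p$.*

*Proof.* The posterior is obtained by reweighting $p$ with a decreasing function of $\|u-x\|$. This can only decrease the mean of $\|u-x\|^2$, so

$$\sigma^2\|\epsilon_\sigma(u)\|^2\le\int\|u-x\|^2\,p(dx).$$

The field is thus smooth with linear growth, and its flow is complete in both directions on $(0,\infty)$. The heat equation reads $\partial_\sigma p_\sigma=-\operatorname{div}(p_\sigma\epsilon_\sigma)$. By Liouville's formula, the flow transports $p_\sigma$ to $p_\tau$.

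The matrix $M_\sigma=\nabla\Phi_{\sigma\to\tau}(u_\sigma)$ satisfies $M_\sigma'=-M_\sigma\nabla\epsilon_\sigma(u_\sigma)$, which gives the differential equation in (7). It follows that

$$(N_\sigma N_\sigma^\top)'=\tfrac2\sigma N_\sigma P_\sigma N_\sigma^\top\succeq0,$$

so $N_\sigma N_\sigma^\top\preceq N_\tau N_\tau^\top=I$.

Finally, (6) gives $\|\epsilon_\sigma(u_\sigma)\|_{L^2}\le\sqrt d$. The integral defining $R$ therefore converges absolutely, almost surely and in $L^2$. The law of $R(u)$ is $\lim_{\sigma\to0}p_\sigma=p$. ∎

For $\psi\in L^2(p_\tau;\mathbb R^d)$, define the linear functional

$$\mathcal G(\psi)=2\,\mathbb E\langle\psi(u),R(u)-m_\tau(u)\rangle .$$

Expanding both squares and using $\mathbb E\|R(u)\|^2=\mathbb E\|X\|^2$, we obtain

$$
\mathcal S(D)-\mathcal E(D)=\mathcal G(D). \tag{8}
$$

**Lemma 2.** *If $\psi\in L^2(p_\tau)$ is locally Lipschitz and $\nabla\psi\in L^1(p_\tau)$, then*

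$$
\mathcal G(\psi)=2\tau\int_0^\tau\mathbb E\operatorname{tr}\big[\nabla\psi(u)\,(I-N_\sigma)\big]\,d\sigma . \tag{9}
$$

*If moreover $\nabla\psi$ is symmetric positive semidefinite almost everywhere, then $\mathcal G(\psi)\ge0$.*

*Proof.* Fix $\sigma\in(0,\tau]$. The vector field $\sigma p_\sigma\cdot(\psi\circ\Phi_{\sigma\to\tau})$ is locally Lipschitz and integrable. Its divergence at $u_\sigma$ is

$$p_\sigma(u_\sigma)\Big(\tau\operatorname{tr}[\nabla\psi(u)N_\sigma]-\langle\psi(u),\epsilon_\sigma(u_\sigma)\rangle\Big).$$

This is integrable by (6) and (7), so its integral is zero. Thus

$$\mathbb E\langle\psi(u),\epsilon_\sigma(u_\sigma)\rangle=\tau\,\mathbb E\operatorname{tr}[\nabla\psi(u)N_\sigma].$$

Formula (9) now follows from Fubini's theorem and the identity

$$R(u)-m_\tau(u)=\int_0^\tau\big(\epsilon_\tau(u)-\epsilon_\sigma(u_\sigma)\big)\,d\sigma .$$

For the last claim, note that $\operatorname{tr}(AN)\le\operatorname{tr}A$ whenever $A$ is symmetric positive semidefinite and $\|N\|_{\rm op}\le1$. ∎

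### A.2 Proof of Proposition 1

We apply Lemma 2 to the denoiser $\psi=m_\tau$. It is smooth and square integrable. Its Jacobian $P_\tau$ is positive semidefinite, and integrable by (6). Hence $\mathcal G(m_\tau)\ge0$.

Since $\mathbb E\|R(u)\|^2-\mathbb E\|m_\tau(u)\|^2=\mathbb E\|X\|^2-\mathbb E\|m_\tau(u)\|^2=V_\tau$, we get

$$
\mathbb E\|R(u)-m_\tau(u)\|^2=V_\tau-\mathcal G(m_\tau)\le V_\tau . \tag{10}
$$

For any decoder, orthogonality of conditional expectation gives

$$\mathcal S(D)=V_\tau+\mathbb E\|m_\tau(u)-D(u)\|^2 .$$

The triangle inequality in $L^2(p_\tau)$ and (10) then give

$$\sqrt{\mathcal E(D)}\le\|R-m_\tau\|_{L^2}+\|m_\tau-D\|_{L^2}\le\sqrt{V_\tau}+\sqrt{\mathcal S(D)-V_\tau}.$$

The second inequality in (2) is $(a+b)^2\le2(a^2+b^2)$. ∎

Taking $D=R$ in the formula for $\mathcal S(D)$ and using (10) gives $\mathbb E\|X-R(X+\tau Z)\|^2\le2V_\tau$. This is the denoising guarantee mentioned in Section 2.

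### A.3 Proof of Proposition 2

**Part (a).** Write $D=\nabla\phi$, and let $\phi_\delta$ be the Moreau envelope of $\phi$. It is convex with Lipschitz gradient. Wherever $\phi$ is differentiable, $\|\nabla\phi_\delta\|\le\|\nabla\phi\|$ and $\nabla\phi_\delta\to\nabla\phi$ as $\delta\to0$. Lemma 2 gives $\mathcal G(\nabla\phi_\delta)\ge0$. Dominated convergence gives $\mathcal G(D)\ge0$, and we conclude with (8).

**Part (b).** We bound $\mathcal G(\mathrm{id})$ from below, show that it controls $\mathcal G$ on all Lipschitz maps, and compare $D$ with the identity.

*Step 1: the identity decoder.* By (8), Cauchy–Schwarz and (6),

$$
\mathcal G(\mathrm{id})=d\tau^2-\mathbb E\Big\|\int_0^\tau\epsilon_\sigma(u_\sigma)\,d\sigma\Big\|^2\ \ge\ \tau\int_0^\tau\frac{V_\sigma}{\sigma^2}\,d\sigma . \tag{11}
$$

*Step 2: Lipschitz maps.* Write $P_\sigma$ for $P_\sigma(u_\sigma)$. By (7),

$$
\begin{aligned}
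\big(\sigma(I-N_\sigma)\big)'&=I-N_\sigma-N_\sigma P_\sigma,\\
\big(\sigma\|I-N_\sigma\|_F^2\big)'&=\|I-N_\sigma\|_F^2-2\operatorname{tr}(N_\sigma P_\sigma)+2\operatorname{tr}(N_\sigma P_\sigma N_\sigma^\top).
\end{aligned}
$$

Both differentiated quantities vanish at $\sigma=\tau$ and as $\sigma\to0$. All terms are integrable in $\sigma$ and in expectation, by (6) and (7). For Lipschitz $\psi$, the first identity turns (9) into

$$\mathcal G(\psi)=2\tau\int_0^\tau\mathbb E\operatorname{tr}[\nabla\psi(u)N_\sigma P_\sigma]\,d\sigma .$$

The second identity gives

$$\int_0^\tau\mathbb E\operatorname{tr}(N_\sigma P_\sigma N_\sigma^\top)\,d\sigma\le\int_0^\tau\mathbb E\operatorname{tr}(N_\sigma P_\sigma)\,d\sigma=\frac{\mathcal G(\mathrm{id})}{2\tau}.$$

Also, $\int_0^\tau\mathbb E\operatorname{tr}P_\sigma\,d\sigma\le\mathcal G(\mathrm{id})/\tau$ by (6) and (11). We now use

$$|\operatorname{tr}(ANP)|\le\|A\|_{\rm op}\,\|NP^{1/2}\|_F\,\|P^{1/2}\|_F$$

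and Cauchy–Schwarz to obtain

$$
|\mathcal G(\psi)|\le\sqrt2\,\operatorname{Lip}(\psi)\,\mathcal G(\mathrm{id}). \tag{12}
$$

*Step 3: the decoder.* We claim that $\operatorname{Lip}(\cos\lambda\cdot D-\mathrm{id})\le\sin\lambda$.

Let $z_\sigma$ be the difference of two distinct decoding trajectories, normalized so that $\|z_\tau\|=1$. Then $\|z_\sigma'\|\le K_1\|z_\sigma\|/\sqrt{1+\sigma^2}$. So $z_\sigma$ never vanishes, and the curve $(\log\|z_\sigma\|,\,z_\sigma/\|z_\sigma\|)$ in $\mathbb R\times S^{d-1}$ has length at most $\lambda$.

Write $\|z_0\|=e^a$, and let $b$ be the angle between $z_0$ and $z_\tau$. Then $a^2+b^2\le\lambda^2$, so

$$\log\cosh a\le\frac{a^2}2\le\frac{\lambda^2-b^2}2\le\int_b^\lambda\tan t\,dt=\log\frac{\cos b}{\cos\lambda}.$$

The claim follows, because

$$\|\cos\lambda\cdot z_0-z_\tau\|^2=\sin^2\lambda+2e^a\cos\lambda\,(\cos\lambda\cosh a-\cos b)\le\sin^2\lambda .$$

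By linearity of $\mathcal G$ and (12),

$$\cos\lambda\cdot\mathcal G(D)\ge(1-\sqrt2\sin\lambda)\,\mathcal G(\mathrm{id})\ge0 .$$

Together with (8) and (11), this proves (3). ∎

### A.4 Proof of Proposition 3

Let $v_\sigma=(\Phi^q_{\sigma\to\tau})^{-1}(u)$ be the decoding trajectory started at $u\sim p_\tau$. The densities $p_\tau$ and $q_\tau$ are positive, so the almost sure statements of Lemma 1 for $q$ also hold for this starting law. Thus

$$y_0=u-\int_0^\tau\epsilon^q_\sigma(v_\sigma)\,d\sigma,$$

and $y_0$ lies in the support of $q$ almost surely. The linear growth bound in Lemma 1 shows that $\kappa<\infty$.

*Step 1: the law of the decoding trajectory.* The density of $v_\sigma$ is

$$\pi_\sigma=q_\sigma\cdot\big((p_\tau/q_\tau)\circ\Phi^q_{\sigma\to\tau}\big).$$

Since $\tau\nabla\log(p_\tau/q_\tau)=\epsilon^q_\tau-\epsilon_\tau$, we have

$$-\sigma\nabla\log\pi_\sigma=\epsilon^q_\sigma-b_\sigma,
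\qquad b_\sigma(v_\sigma)=(N^q_\sigma)^\top\big(\epsilon^q_\tau(u)-\epsilon_\tau(u)\big).$$

By (7), $\mathbb E\|b_\sigma(v_\sigma)\|\le\kappa$ for every $\sigma\le\tau$. This estimate replaces Grönwall's inequality.

*Step 2: the predicted noise.* We show that every convex 1-Lipschitz $F$ satisfies

$$
\mathbb E\,F\big(\epsilon^q_\sigma(v_\sigma)\big)\le\mathbb E\,F(Z)+\kappa . \tag{13}
$$

Suppose first that $F$ is smooth with bounded Hessian, and set

$$f(z)=\int_0^\infty\Big(\mathbb E\,F\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big)-\mathbb E\,F(Z)\Big)\,dt .$$

This function is convex, satisfies $\|\nabla f\|\le1$, and solves the Stein equation

$$\langle z,\nabla f(z)\rangle-\operatorname{tr}\nabla^2f(z)=F(z)-\mathbb E\,F(Z).$$

Abbreviate $\epsilon=\epsilon^q_\sigma$. Both $\nabla^2f$ and $P^q_\sigma$ are positive semidefinite, so

$$
\begin{aligned}
\sigma\operatorname{div}\big(\pi_\sigma\nabla f(\epsilon)\big)
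&=\pi_\sigma\Big(\operatorname{tr}\big[\nabla^2f(\epsilon)(I-P^q_\sigma)\big]-\langle\nabla f(\epsilon),\epsilon-b_\sigma\rangle\Big)\\
&\le\pi_\sigma\big(\mathbb E\,F(Z)-F(\epsilon)+\|b_\sigma\|\big).
\end{aligned}
$$

Integrate against compactly supported cutoffs $0\le\chi_j\uparrow1$ with $\|\nabla\chi_j\|\le1/j$. This gives

$$\int\chi_j\,\big(F(\epsilon)-\mathbb E\,F(Z)\big)\,\pi_\sigma\le\kappa+\sigma/j .$$

Mollifications of a convex 1-Lipschitz function converge uniformly, so this inequality holds for every such $F$. The choice $F=\|\cdot\|$ and monotone convergence show that $\epsilon\in L^1(\pi_\sigma)$. Dominated convergence then gives (13).

*Step 3: the edit.* Write $u=x_0+\tau\xi$. For SDEdit, $\xi$ is standard Gaussian. For DDIM encoding, $\xi=\tau^{-1}\int_0^\tau\epsilon_\sigma(u_\sigma)\,d\sigma$, and each $\epsilon_\sigma(u_\sigma)$ has the law of a conditional expectation of $Z$. In both cases, Jensen's inequality gives $\mathbb E\,F(2\tau\xi)\le\mathbb E\,F(2\tau Z)$. By convexity,

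$$F(y_0-x_0)\le\frac12F(2\tau\xi)+\frac1{2\tau}\int_0^\tau F\big(-2\tau\epsilon^q_\sigma(v_\sigma)\big)\,d\sigma .$$

Applying (13) to the function $z\mapsto F(-2\tau z)/(2\tau)$ proves (4). The choice $F=\|\cdot\|$ gives the bound $(\kappa+2\sqrt d)\,\tau$.

*Step 4: covering numbers.* Let $a_i$ and $a'_j$ be the centers of the covers of the supports of $p$ and $q$. Let $\theta_{ij}$ be the unit vector along $a'_j-a_i$, or any unit vector if these centers coincide. Set

$$F(z)=\max_{i,j}\langle\theta_{ij},z\rangle .$$

If $\|x_0-a_i\|\le\eta$ and $\|y_0-a'_j\|\le\eta$, then

$$\|y_0-x_0\|\le\langle\theta_{ij},a'_j-a_i\rangle+2\eta\le F(y_0-x_0)+4\eta .$$

The variable $F(Z)$ is a maximum of $n^2$ standard Gaussians, so $\mathbb E\,F(Z)\le2\sqrt{\log n}$. Inserting this in (4) proves (5). ∎

### A.5 Proof of Proposition 4

By scaling, we may take $\tau=1$.

*Step 1: reduction to monotonicity.* For $p=\mathcal N(\mu,\Sigma)$, put $B=\Sigma(\Sigma+I)^{-1}$. Solving the DDIM equation in an eigenbasis of $\Sigma$ gives $R(u)=\mu+B^{1/2}(u-\mu)$, while $m_1(u)=\mu+B(u-\mu)$. Hence

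$$\mathcal G(D)=2\,\mathbb E\big\langle D(u),(B^{1/2}-B)(u-\mu)\big\rangle .$$

For Lipschitz $D$, this is continuous in $\Sigma\succeq0$.

Take $\Sigma=s^2ee^\top$ with $\|e\|=1$ and $s>0$. Then $\mathcal G(D)$ is a positive multiple of $\operatorname{Cov}(\langle e,D(u)\rangle,\langle e,u\rangle)$. As $s\to0$, this covariance tends to $e^\top\nabla\bar D(\mu)\,e$, where

$$\bar D(\mu)=\mathbb E\,D(\mu+Z).$$

Suppose that $\bar D$ is not monotone, that is, $\langle\bar D(\mu)-\bar D(\mu'),\mu-\mu'\rangle<0$ for some $\mu,\mu'$. Then $e^\top\nabla\bar D\,e<0$ at some point and for some $e$. By continuity, some nondegenerate Gaussian $p$ has $\mathcal G(D)<0$.

*Step 2: the query law.* Let $\mathcal T$ be the triangle with vertices $(0,0)$, $(-1,0)$ and $(-1,1)$. For $L>0$, let $q$ have density proportional to $e^{-2Lx_2}$ on $L\mathcal T$, and let $D=R^q$.

At noise level $\sigma$, the posterior given $v$ is $\sigma^{-2}$-strongly log-concave. Its covariance is therefore at most $\sigma^2I$ (Brascamp and Lieb, 1976), so $\epsilon^q_\sigma$ is monotone. The flows towards lower noise are thus 1-Lipschitz. They converge almost everywhere, hence everywhere, and $D$ is 1-Lipschitz. In particular, $\|\bar D-D\|\le\sqrt2$.

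The mode of the posterior is

$$\hat m_\sigma(v)=\Pi_{L\mathcal T}\big(v-2L\sigma^2e_2\big),$$

where $\Pi$ is the Euclidean projection and $e_2=(0,1)$. The posterior density equals that of $\mathcal N(\hat m_\sigma(v),\sigma^2I)$ times a function that is nonincreasing along each ray from the mode. Its second moment about the mode is therefore at most $2\sigma^2$, and $\|m^q_\sigma-\hat m_\sigma\|\le\sqrt2\,\sigma$.

Consider the auxiliary equation

$$
d\hat v/d\sigma=\big(\hat v-\hat m_\sigma(\hat v)\big)/\sigma . \tag{14}
$$

Its field differs from the monotone field $\epsilon^q_\sigma$ by at most $\sqrt2$. Solutions of the two equations with the same value at $\sigma=1$ therefore stay within distance $\sqrt2$ on $(0,1]$. Solutions of (14) for general $L$ are $L$ times solutions for $L=1$.

*Step 3: solving the auxiliary equation.* Let $L=1$, and start from $\hat v(1)=(a,b)$ in the open set

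$$\Omega=\{(a,b):0<b<1,\ -b^2/4<a<0\}.$$

The variable $w=\hat v-2\sigma^2e_2$ solves

$$w'=(w-\Pi_{\mathcal T}w)/\sigma-2\sigma e_2 .$$

Put $\sigma_*=\sqrt{a+b^2/4}$. Substitution shows that the solution has three phases.

- For $b/2\le\sigma\le1$, we have $w=(a,\ \sigma b-2\sigma^2)$. This point projects onto the horizontal edge.
- For $\sigma_*\le\sigma\le b/2$, we have $w=(a,\ b^2/4-\sigma^2)$. This point lies in $\mathcal T$.
- For $0<\sigma\le\sigma_*$, we have $w_1+w_2=2\sigma(\sigma_*-\sigma)$ and $w_2-w_1=b^2/4-a-\sigma^2\in(0,1/2)$. This point projects onto the slanted edge.

The limit at $\sigma=0$ is

$$\hat D(a,b)=\tfrac12\big(b^2/4-a\big)\,(-1,1).$$

For $e=(1,2)$ we find $e^\top\nabla\hat D(a,b)\,e=(b-1)/2<0$, so $\hat D$ is not monotone on $\Omega$. By Step 2,

$$\|\bar D(Lz)/L-\hat D(z)\|\le2\sqrt2/L\qquad\text{for }z\in\Omega .$$

Hence $\bar D$ is not monotone when $L$ is large. Step 1 provides a nondegenerate Gaussian $p$ with $\mathcal G(D)<0$.

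*Step 4: smoothing.* Replace $q$ by $q*\mathcal N(0,\delta^2I)$, which is smooth and log-concave. Its ideal decoder is the flow of the original $q$ from level $\sqrt{1+\delta^2}$ to level $\delta$. These maps are 1-Lipschitz and converge pointwise to $D$ as $\delta\to0$. So $\mathcal G$ remains negative for small $\delta$, and (8) gives $\mathcal E>\mathcal S$.

Take $\delta$ small enough that also $\delta^2I\preceq\Sigma$. Then both ideal estimators satisfy

$$0\preceq\nabla\epsilon_\sigma\preceq\frac{\sigma}{\delta^2+\sigma^2}\,I .$$

They are therefore Lipschitz uniformly in $\sigma$, both in the variable $u$ and in the variable $x=u/\sqrt{1+\sigma^2}$. ∎
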